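# Breaking Ties in Tail Indices: Optimal Error Rates for Selecting the Least Risky Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to use $T$ simulated losses to select the heavy-tailed alternative with the smallest tail risk at rarity level $\nu$. Ahn and Kim (2025) derived a rate function for this problem, but it vanishes identically when the smallest tail index $\beta$ is shared. We determine what replaces it. Suppose that the tails approach Pareto tails faster than $x^{-\tau}$, and let $p=2+1/(\beta\tau)$. A procedure that stays consistent under small perturbations of the tie exists if and only if $(\log\nu)^p=o(T)$. Throughout this range, the best probability of false selection is exponentially small in $T/(\log\nu)^p$, and we find the exact exponent for every static allocation. It is attained by an explicit estimator whose threshold is chosen without any allowance for sampling noise. A two-stage policy attains the best static exponent, and when two alternatives tie, no sequential policy does better.

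## 1. Introduction

Competing designs often share the source of their largest losses. Scaling down a position, or ceding a fixed share of every insurance claim, changes how often a large threshold is exceeded but leaves the tail index unchanged. Ties in tail indices therefore arise by construction.

More specifically, consider $k$ alternatives with losses $L_1,\dots,L_k$, a tail risk measure $\rho_\nu$ with a large rarity parameter $\nu$, and a budget of $T$ samples. The goal is to find the minimizer of $\rho_\nu(L_i)$ with a small probability of false selection (PFS). Ahn and Kim (2025) rank the alternatives by estimated tail indices. They obtain $\log\mathrm{PFS}\sim-T^\delta\mathcal G(\boldsymbol\alpha)$ for a tuning parameter $\delta<1$, and their policies track the allocation $\boldsymbol\alpha$ that maximizes $\mathcal G$.

In a tie, $\mathcal G$ is identically zero, so it gives neither a rate nor an allocation. For that case, Ahn and Kim prove that an extrapolating criterion is consistent. For value-at-risk and polynomially growing $\nu$, their proof shows that $-\log\mathrm{PFS}$ is at least of order $T^\delta/(\log T)^2$.

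We ask: *how hard is it to break a tie, as a function of the rarity parameter?* A decision maker who knew of the tie could compare the alternatives at a moderate threshold, and $\nu$ would play no role. But the tie is not known, and an index difference of order $1/\log\nu$ can reverse the ranking. We therefore consider procedures that remain consistent under such differences. Our contributions are as follows.

**The exact rate function for ties.** For four standard risk measures, the best attainable $-\log\mathrm{PFS}$ is asymptotic to an explicit multiple of $T/(\log\nu)^p$ (Theorems 2 and 3). For polynomial $\nu$, this is within a logarithmic factor of $T$. The formula holds whenever $(\log\nu)^p=o(T)$. Outside this range, no procedure meets the consistency requirement.

**One estimator for all gaps.** The best threshold depends on the gap to be resolved, which is unknown. We raise the threshold until intervals that account only for bias shrink to a single common point. This rule attains the sharp constant for all gaps simultaneously (Theorem 1).

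**Rate-optimal allocation.** The optimal allocation is determined by one scalar equation (Proposition 1). We give a two-stage policy whose own PFS attains the corresponding exponent. When two alternatives tie, it is optimal among all sequential policies (Theorem 4).

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the selection criterion and the lower bounds. Section 5 treats allocation, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Literature

Large-deviations allocation goes back to Glynn and Juneja (2004). Shin et al. (2022) and Agrawal et al. (2021) treat risk measures at a fixed level. Carpentier and Valko (2014) use second-order Pareto models to seek the heaviest tail. The closest work is Ahn and Kim (2025), from which we take the problem, the regime $\nu=\nu(T)\to\infty$, and the tie case. We know of no earlier lower bound or rate-optimal allocation for that case.

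In mean-based problems, an adaptive policy generally cannot attain the best static exponent on every instance (Degenne 2023, Goldberger 2026). Tracking the optimal allocation can even destroy exponential decay (Li and Wan 2026). Section 5 explains why ties escape this obstruction.

In extreme value theory, Hall and Welsh (1984) showed that the best rate for estimating a tail index is $n^{-1/p}$, and Novak (2014) gave related bounds for extreme quantiles. These results predict the order of our limit on $\nu$, and our least favorable laws refine the Hall–Welsh perturbation. Drees (2001) obtained sharp minimax bounds at the scale $n^{-1/p}$. Sasaki and Wang (2024) and Zhou (2026) construct uniformly valid confidence sets, and Gösgens et al. (2026) study deviation rates of deliberately conservative estimators. Selection calls for something different: the sharp exponent at the given law, for a whole range of larger deviations, from one estimator. Minimax large-deviation risks in nonparametric regression were studied by Korostelev (1996).

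Several of our ingredients are known. Tapering the tail observations is the idea behind the kernel estimators of Csörgő et al. (1985). Our estimating identity is the integration by parts used in score matching (Hyvärinen 2007), and we extrapolate as in Weissman (1978). Intervals are intersected to choose a bandwidth by Lepski (1990) and Goldenshluger and Nemirovski (1997), and to serve many confidence levels by Devroye et al. (2016). Lepski-type rules intersect noise intervals, starting from the noisiest estimate. We intersect bias intervals, starting from the opposite end.

## 3. Preliminaries

Let $\nu=\nu(T)\to\infty$ and $\Lambda=\log\nu$. The simplex of allocations is $\Delta$, with interior $\Delta^\circ$. The risk measure $\rho_\nu(L)$ is one of the following:

- (R1) the tail probability $\mathsf P(L>\nu)$;
- (R2) the expected excess loss $\mathsf E(L-\nu)^+$;
- (R3) the value-at-risk at level $1-1/\nu$;
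- (R4) the conditional value-at-risk at level $1-1/\nu$.

Losses are positive, samples are independent, and $P_i$ denotes the law of $Y_i=\log L_i$.

**Assumption 1.** A constant $\tau>0$ is known such that, for all large $y$, each $P_i$ has a density
$$f_i(y)=c_ia_i\exp\Big\{-a_iy-\int_y^\infty\eta_i(x)\,dx\Big\}\tag{1}$$
with $a_i,c_i>0$ and $\eta_i(y)=o(e^{-\tau y})$. In cases (R2) and (R4), $a_i>1$.

Thus $\mathsf P(L_i>x)\sim c_ix^{-a_i}$, and the tail index is $\beta_i=1/a_i$. This is a density version of Assumptions 1 and 3 of Ahn and Kim (2025). It is stronger than theirs because it requires smoothness and a known $\tau$. Their Pareto, Student's $t$ and Fréchet examples satisfy it for every $\tau<1$.

**Assumption 2.** Let $a=\max_ia_i$ and $\mathcal I=\{i:a_i=a\}$. Then $|\mathcal I|\ge2$, and some $b\in\mathcal I$ has $g_i:=\log(c_i/c_b)>0$ for all $i\in\mathcal I\setminus\{b\}$.

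Alternative $b$ is then optimal for all large $\nu$ (Lemma 1). A *procedure* consists of a sampling policy and a final selection $\hat b$, and $\mathrm{PFS}=\mathsf P(\hat b\ne b)$. A static policy with allocation $\boldsymbol\alpha$ draws $\lfloor\alpha_iT\rfloor$ samples from alternative $i$.

To describe the perturbations that a procedure must withstand, the decision maker chooses $A>0$ and sets $\omega(y)=Ae^{-\tau y}$. Fix any $y_0$ beyond which (1) holds and $\sup_{y\ge y_0}|\eta_i(y)|/\omega(y)<1$ for all $i$. Our procedures do not use $y_0$. Let $\mathcal F$ be the set of laws $Q$ that have the form (1) on $[y_0,\infty)$, with parameters $a(Q)$, $c(Q)$ and $|\eta|\le\omega$.

**Definition 1.** A sequence $(Q_1,\dots,Q_k)\in\mathcal F^k$, indexed by $T$, is *neighboring* if $a(Q_i)=a_i+O(1/\Lambda)$ and $c(Q_i)\to c_i$ for all $i$. A procedure is *locally consistent* if, along every neighboring sequence, $\rho_\nu(L_{\hat b})/\min_i\rho_\nu(L_i)\to1$ in probability.

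This is a local form of the usual good-selection guarantee. It excludes rules that assume the tie and compare only the constants $c_i$. It puts no condition on how fast the error vanishes.

For $Q\in\mathcal F$, $t\ge y_0$ and $S(t)=Q(Y>t)$, integrating (1) gives
$$\Big|\log\frac{S(t)}{c(Q)e^{-a(Q)t}}\Big|\le\frac{\omega(t)}\tau,\qquad\Big|\log\frac{f(t+z)/S(t)}{a(Q)e^{-a(Q)z}}\Big|\le\frac{2\omega(t)}\tau\quad(z>0).\tag{2}$$

Our results involve the constants
$$p=p(a)=2+\frac a\tau,\qquad K=K(a)=\frac{\tau^2}{a^2(a+\tau)(a+2\tau)}\Big(\frac{a+\tau}{aA}\Big)^{a/\tau}.$$
We put $s=\Lambda$ in cases (R1) and (R2), and $s=\Lambda/a$ in cases (R3) and (R4). In each case, $s$ is asymptotic to the logarithm of the loss level at which the tied alternatives are compared.

## 4. Selection in Tie Cases

We first construct the estimator, then derive the rate function of the resulting criterion, and finally show that it cannot be improved.

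### 4.1. The Bracketing Estimator

Let $\Psi(z)=z-(1-e^{-\tau z})/\tau$ for $z>0$ and $\Psi(z)=0$ otherwise, and write $\Psi_t(y)=\Psi(y-t)$. For $Q\in\mathcal F$ and $t\ge y_0$, integration by parts gives
$$\mathsf E\,\Psi_t'(Y)=\mathsf E\big[(a(Q)-\eta(Y))\Psi_t(Y)\big].\tag{3}$$
Since $|\eta|\le\omega$, the parameter $a(Q)$ lies between the two numbers $\mathsf E[\Psi_t'\pm\omega\Psi_t]/\mathsf E\Psi_t$. Let $\mathbb P_n$ denote the average over $n$ observations of $Y$. For $t$ below the largest observation, define
$$\hat a^\pm(t)=\frac{\mathbb P_n[\Psi_t'\pm\omega\Psi_t]}{\mathbb P_n\Psi_t}.$$
With $\gamma=e^t$, the reciprocal of their midpoint is
$$\frac{\mathbb P_n(\log L-\log\gamma)^+}{\mathbb P_n\big(1-(\gamma/L)^\tau\big)^+}-\frac1\tau .$$
This is a tapered form of the ratio estimator used by Ahn and Kim, to which it reduces as $\tau\to\infty$.

Starting from a threshold $t_0$, we raise $t$ and intersect the intervals $[\hat a^-(t),\hat a^+(t)]$ until one point remains. That is, $\hat t$ is the first $t\ge t_0$ at which
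$$\max_{t_0\le x\le t}\hat a^-(x)=\min_{t_0\le x\le t}\hat a^+(x),$$
and the *bracketing estimator* $\hat a>0$ is this common value. The time $\hat t$ exists because $\hat a^\pm$ are continuous, $\hat a^-<\hat a^+$, and $\hat a^-(t)\to\infty$ as $t$ approaches the largest observation. If no observation exceeds $t_0$, we set $\hat a=1$.

**Theorem 1.** *Let $a,c>0$ be arbitrary, with $p=p(a)$ and $K=K(a)$. Compute $\hat a$ from $n$ samples of $Q\in\mathcal F$. Let $n$, $Q$, $t_0$ and $d>0$ vary so that*
$$t_0\to\infty,\quad de^{\tau t_0}\to0,\quad nd^p\to\infty,\quad(a(Q)-a)\log d\to0,\quad c(Q)\to c.$$

*(a) If $Q$ is a fixed law with $\eta=o(\omega)$, then $Q(|\hat a-a|\ge d)\le\exp\{-(1+o(1))\,cKnd^p\}$.*

*(b) In general, $Q(|\hat a-a(Q)|\ge d)\le\exp\{-(1+o(1))\,2^{-a/\tau}cKnd^p\}$.*

The estimator does not depend on $d$. To see why it need not, let $t_*$ be the ideal threshold for detecting a deviation $d$. An overestimate by $d$ requires either that the upper bracket at $t_*$ reach $a+d$, or that a lower bracket do so at a smaller threshold. The first event has the optimal exponent. The second is much less likely, because it needs a larger fluctuation of a less noisy statistic.

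### 4.2. The Selection Criterion and Its Rate Function

Let $u=\tau^{-1}\log\Lambda$. For each alternative, compute $\hat a_i$ with $t_0=u/4$. Let $\hat S_i(u)$ be the fraction of its log-losses above $u$, and let $\log\hat c_i$ be the point of $[-u,u]$ nearest to $\log\hat S_i(u)+\hat a_iu$. We select
$$\hat b\in\arg\min_i\ell(\hat a_i,\hat c_i),\qquad\ell(a',c')=\begin{cases}\log c'-a'\Lambda&\text{for (R1), (R2)},\\(\log c'+\Lambda)/a'&\text{for (R3), (R4)}.\end{cases}\tag{4}$$

The function that takes the place of $\mathcal G$ is
$$\mathcal H(\boldsymbol\alpha)=K\min_{i\in\mathcal I\setminus\{b\}}\ \min_{\substack{x,y\ge0\\x+y=g_i}}\big(\alpha_bc_bx^p+\alpha_ic_iy^p\big).\tag{5}$$
Here $x/s$ and $y/s$ are index errors that together overturn the gap $g_i$. When the weights on $\mathcal I$ are positive, the inner minimization gives
$$\mathcal H(\boldsymbol\alpha)=K\min_{i\in\mathcal I\setminus\{b\}}\frac{g_i^p}{\big\{(\alpha_bc_b)^{-1/(p-1)}+(\alpha_ic_i)^{-1/(p-1)}\big\}^{p-1}}.\tag{6}$$

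**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $(\log\nu)^p=o(T)$. Under any static policy with $\boldsymbol\alpha\in\Delta^\circ$, criterion (4) is locally consistent and*
$$\lim_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}=-\mathcal H(\boldsymbol\alpha).$$

The theorem covers every polynomial growth of $\nu$, and also $\nu=\exp(T^\theta)$ for $0<\theta<1/p$.

### 4.3. Lower Bounds

The next result allows any selection rule, including rules that use all the data and rules designed for the given instance.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) If a locally consistent procedure exists, then $(\log\nu)^p=o(T)$.*

*(b) Every locally consistent procedure with static allocation $\boldsymbol\alpha\in\Delta$ satisfies*
$$\liminf_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}\ge-\mathcal H(\boldsymbol\alpha).$$

*(c) Every locally consistent procedure, static or sequential, satisfies*
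$$\liminf_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}\ge-\overline{\mathcal H},\qquad\overline{\mathcal H}=K\min_{i\in\mathcal I\setminus\{b\}}\Big(\frac{\log(c_i/c_b)}{c_b^{-1/p}+c_i^{-1/p}}\Big)^p.$$

Since $K$ is proportional to $A^{-a/\tau}$, Theorems 2 and 3 also give the price of robustness. Doubling the permitted departure from a Pareto tail multiplies the budget needed for a given exponent by $2^{a/\tau}$.

## 5. Rate-Optimal Allocation and a Two-Stage Policy

We now maximize $\mathcal H$. Let $q=p/(p-1)$.

**Proposition 1.** *The function $\mathcal H$ has a unique maximizer $\boldsymbol\alpha^*$ on $\Delta$, and $\boldsymbol\alpha^*$ vanishes outside $\mathcal I$. Let $z$ be the unique root in $(0,\min_ig_i^q)$ of*
$$\frac1{c_bz^p}=\sum_{i\in\mathcal I\setminus\{b\}}\frac1{c_i(g_i^q-z)^p}.$$
*Then $\boldsymbol\alpha^*$ is obtained by normalizing the weights $z^{1-p}/c_b$ for $b$ and $(g_i^q-z)^{1-p}/c_i$ for $i\in\mathcal I\setminus\{b\}$. It is continuous in $a$ and $(c_i)_{i\in\mathcal I}$. If $|\mathcal I|=2$, then $\alpha_j^*\propto c_j^{-1/p}$ on $\mathcal I$ and $\mathcal H(\boldsymbol\alpha^*)=\overline{\mathcal H}$.*

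A tied competitor with a relatively large gap thus has weight close to $g_i^{-p}/c_i$. This falls faster than the inverse-square weights familiar from mean-based selection.

The following policy estimates $\boldsymbol\alpha^*$ from a pilot sample. It is defined once $u>2$ and $T\ge ku$.

**Algorithm 1 (Two-Stage Tie-Breaking Policy).**

1. Draw $n_0=\lfloor T/(ku)\rfloor$ samples from each alternative, and compute $(\hat a_i,\hat c_i)$.
2. Set $\hat{\mathcal I}=\{i:\hat a_i\ge\max_j\hat a_j-1/u\}$.
3. If $|\hat{\mathcal I}|\ge2$ and $\hat c_i$ has a unique minimizer on $\hat{\mathcal I}$, compute $\hat{\boldsymbol\alpha}$ from Proposition 1 using $\hat{\mathcal I}$, $\max_j\hat a_j$ and the $\hat c_i$. Otherwise, let $\hat{\boldsymbol\alpha}$ be the equal allocation.
4. Draw $n_0+\lfloor(T-2kn_0)\hat\alpha_i\rfloor$ new samples from each alternative $i$.
5. Apply criterion (4) to the new samples.

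**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $(\log\nu)^p=o(T)$. Then Algorithm 1 is locally consistent and*
$$\lim_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}=-\mathcal H(\boldsymbol\alpha^*).$$
*If $|\mathcal I|=2$, no locally consistent procedure has a larger exponent.*

The allocation can be learned at no cost in the exponent because the two tasks need different precision. Finding $\boldsymbol\alpha^*$ requires the indices only to within $o(1/\log\log\nu)$, whereas selection depends on errors of order $1/\log\nu$. A vanishing share of the budget therefore makes misallocation much less likely than false selection.

## 6. Conclusion

Breaking a tie in tail indices requires a budget that grows like $(\log\nu)^{2+1/(\beta\tau)}$. We have found the exact rate function over the whole feasible range of $\nu$, an explicit criterion that attains it, and a policy that attains its maximum.

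The results have three limitations. They require a smooth tail density and a known $\tau$. When three or more alternatives tie, Algorithm 1 matches the best static allocation, but we do not claim that it is optimal among sequential policies. Finally, the limits are taken in $\log\nu$ and may be approached slowly, and we have not studied finite-budget performance numerically.

## Appendix A. Proofs for Section 4

The lemmas cited below are in Appendix C. The proof of Theorem 1 uses none of them.

**Proof of Theorem 1.** Put $\zeta=0$ in case (a) and $\zeta=1$ in case (b). Define $t_*$ by
$$(1+\zeta)\,\omega(t_*)=d(a+\tau)/a.$$
Since $de^{\tau t_0}\to0$, eventually $t_*>t_0>y_0$. Fix $\sigma\in\{-1,1\}$, let $\theta=a(Q)+\sigma d$, and define
$$h_t^\pm=\sigma(\Psi_t'-\theta\Psi_t)\pm\omega\Psi_t.$$
By (3),
$$\mathsf Eh_t^\pm=\mathsf E[(-d-\sigma\eta\pm\omega)\Psi_t].\tag{7}$$

*Step 1: Reduction to two events.* If $\hat t\ge t_*$, then $\hat a^-(t_*)\le\hat a\le\hat a^+(t_*)$. If $\hat t<t_*$, then $\hat a=\hat a^-(t')=\hat a^+(t'')$ for some $t',t''\in[t_0,t_*]$. Hence $\{\sigma(\hat a-\theta)\ge0\}\subseteq E_1\cup E_2$, where
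$$E_1=\{\mathbb P_nh_{t_*}^+\ge0\},\qquad E_2=\Big\{\max_{t_0\le t\le t_*}\mathbb P_nh_t^-\ge0\Big\}.$$
The event $E_1$ also contains the case in which no observation exceeds $t_0$.

*Step 2: Moments.* Let $Z$ be exponential with rate $a$. Direct integration gives
$$\mu:=\mathsf E\Psi(Z)=\frac\tau{a(a+\tau)},\qquad r:=\frac{\mathsf E[e^{-\tau Z}\Psi(Z)]}\mu=\frac{a^2}{(a+\tau)(a+2\tau)}.$$
Because $\mathsf E(\Psi^2)'(Z)=a\mathsf E\Psi^2(Z)$, we also have
$$v:=\mathsf E\big(\Psi'(Z)-a\Psi(Z)\big)^2=\mathsf E\Psi'(Z)^2=\frac{2\tau^2}{(a+\tau)(a+2\tau)}.$$
By (2), uniformly in $t\ge t_0$,
$$\mathsf E\Psi_t\sim\mu S(t),\qquad\mathsf E[\omega\Psi_t]\sim r\mu\,\omega(t)S(t),\qquad\mathsf E(h_t^\pm)^2\sim vS(t).$$

Moreover, $|h_t^\pm(y)|\le C(1+y-t)\mathbf 1\{y>t\}$. Combining (2) with $\log x\le x-1$ and $e^x\le1+x+x^2/2+|x|^3e^{|x|}$, we obtain, as $\lambda\to0$,
$$\log\mathsf E\exp\{\lambda(h_t^\pm-\mathsf Eh_t^\pm)\}\le(1+o(1))\lambda^2vS(t)/2.$$
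Chernoff's bound with $\lambda=x/v$ now shows that, for $x\downarrow0$ and uniformly in $t\ge t_0$,
$$Q\big((\mathbb P_n-\mathsf E)h_t^\pm\ge xS(t)\big)\le\exp\Big\{-(1+o(1))\frac{nS(t)x^2}{2v}\Big\}.\tag{8}$$

*Step 3: The event $E_1$.* Beyond $t_*$, we have $|\eta|\le(\zeta+o(1))\omega$. Since $1-r(a+\tau)/a=2/p$, equation (7) gives
$$\mathsf Eh_{t_*}^+\le-(1+o(1))(2\mu/p)\,d\,S(t_*).$$
Put
$$\kappa=\frac{(2\mu/p)^2}{2v}=\frac{\tau^2}{a^2(a+\tau)(a+2\tau)},\qquad M=\kappa nd^2S(t_*).$$
By (8), $Q(E_1)\le e^{-(1+o(1))M}$. By (2) and $(a(Q)-a)\log d\to0$,
$$S(t_*)\sim c\Big(\frac{d(a+\tau)}{(1+\zeta)aA}\Big)^{a/\tau},\qquad\text{so}\qquad M\sim(1+\zeta)^{-a/\tau}cKnd^p\to\infty.$$

*Step 4: The event $E_2$.* Fix a small $\xi>0$. Cover $[t_0,t_*]$ by the intervals $J_j=[t_j,t_j+\xi]$ with $t_j=t_0+j\xi\le t_*$. For $t\in J_j$, equation (7) and $|\eta|\le\omega$ give
$$\mathsf Eh_t^-\le-d\,\mathsf E\Psi_{t_j+\xi}=-(1+o(1))\,d\mu e^{-a\xi}S(t_j).$$
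The process $W_t=(\mathbb P_n-\mathsf E)h_t^-$ is absolutely continuous. Let $V_j=\int_{J_j}|\dot W_t|\,dt$. If $\mathbb P_nh_t^-\ge0$ somewhere in $J_j$, then
$$W_{t_j}\ge(1+o(1))\,d(\mu e^{-a\xi}-\sqrt\xi)S(t_j)\qquad\text{or}\qquad V_j\ge\sqrt\xi\,d\,S(t_j).\tag{9}$$

The first event is controlled by (8). For the second, note that $\partial_th_t^-$ is uniformly bounded and vanishes on $\{y\le t_j\}$. By Jensen's inequality, for $0\le\lambda\le1$,
$$\mathsf Ee^{n\lambda V_j/\xi}\le\frac1\xi\int_{J_j}\mathsf Ee^{n\lambda|\dot W_t|}\,dt\le2e^{Cn\lambda^2S(t_j)},$$
where $C$ does not depend on $\xi$. Taking $\lambda=d/(2C\sqrt\xi)$ bounds the probability of the second event by $2\exp\{-nd^2S(t_j)/(4C\xi)\}$.

Because $p>2$, we can choose $\xi$ with $\mu e^{-a\xi}-\sqrt\xi>2\mu/p$ and $1/(4C\xi)>\kappa$. Eventually, and uniformly in $j$, the probability of (9) is then at most
$$3e^{-\kappa nd^2S(t_j)}\le3\exp\big\{-(1+o(1))M\big(1+a(Q)(t_*-t_j)\big)\big\},$$
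where we used (2) and $e^x\ge1+x$. Summing this geometric series gives $Q(E_2)\le e^{-(1+o(1))M}$. Adding the bounds for the two signs $\sigma$ completes the proof. ∎

**Proof of Theorem 2.** For use in Appendix B, we allow any deterministic sample sizes with
$$n_j/T\to\alpha_j>0\quad(j\in\mathcal I),\qquad n_j\ge T/(2ku)\quad(j\notin\mathcal I).\tag{10}$$
Fix $\varepsilon>0$, and let $B$ be the event that the bounds of Lemma 2 hold for all alternatives. Along any neighboring sequence, $B^c$ has probability at most $k\exp(-T\Lambda^{1-p})$, which is negligible on the scale $T/s^p$. For large $T$, Lemma 1(c) shows that $\hat b\in\mathcal I$ on $B$.

*Local consistency.* For $j\in\mathcal I$, Theorem 1(b) with $d=\varepsilon/s$ shows that $s(\hat a_j-a(Q_j))\to0$ in probability. Lemma 2 gives $\hat c_j\to c_j$ in probability. By Lemma 1(a) and (b), the differences between the estimated scores $\ell(\hat a_j,\hat c_j)$ on $\mathcal I$ equal the differences between the true log-risks up to $o_P(1)$. By Lemma 1(a) and (c), the true minimizer eventually lies in $\mathcal I$. This proves local consistency.

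*Upper bound.* Under $(P_1,\dots,P_k)$, put $X_j=s(\hat a_j-a)$ for $j\in\mathcal I$. By Theorem 1(a), for each fixed $x\ge0$,
$$\mathsf P(|X_j|\ge x)\le\exp\{-(1+o(1))K\alpha_jc_jx^p\,T/s^p\}.\tag{11}$$
Choose $R$ with $K\alpha_jc_jR^p>\mathcal H(\boldsymbol\alpha)$ for all $j\in\mathcal I$. We may then restrict attention to $B\cap\{\max_j|X_j|\le R\}$.

On this event, if $\hat b=i\ne b$, Lemma 1(b) gives $\log\hat c_i-X_i\le\log\hat c_b-X_b+o(1)$. Hence $|X_b|+|X_i|\ge g_i-3\varepsilon$ for large $T$. Round $|X_b|$ and $|X_i|$ down to multiples of $\varepsilon$. This covers false selection by finitely many events $\{|X_b|\ge x,\ |X_i|\ge y\}$ with $x+y\ge g_i-5\varepsilon$. Using independence and (11), and then letting $\varepsilon\downarrow0$, we get
$$\limsup_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}\le-\mathcal H(\boldsymbol\alpha).$$
The matching lower bound is Theorem 3(b). ∎

**Proof of Theorem 3.** Consider a locally consistent procedure. Fix $i\in\mathcal I\setminus\{b\}$ and $x,y>0$ with $x+y>g_i$. Use Lemma 3 to construct $Q_b$ from $P_b$ with $d=-x/s$, and $Q_i$ from $P_i$ with $d=y/s$. Leave the other laws unchanged. This sequence is neighboring.

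By Lemma 1, the log-risk of $b$ under $Q$ exceeds that of $i$ by $(s/\Lambda)(x+y-g_i)+o(1)$. Local consistency therefore gives $Q(\hat b\ne b)\to1$.

Let $N_j$ be the number of samples drawn from alternative $j$. We use Lemma 1 of Kaufmann et al. (2016). For mutually absolutely continuous laws and any event $E$ determined by the procedure, it states that $\sum_j\mathsf E_Q[N_j]\,\mathrm{KL}(Q_j\|P_j)$ is at least the binary relative entropy of $Q(E)$ from $\mathsf P(E)$. That entropy is at least $Q(E)\log(1/\mathsf P(E))-\log2$. With $E=\{\hat b\ne b\}$ and Lemma 3, we obtain
$$(1-o(1))\log\frac1{\mathrm{PFS}}\le\log2+(1+o(1))\frac K{s^p}\big(\mathsf E_Q[N_b]c_bx^p+\mathsf E_Q[N_i]c_iy^p\big).\tag{12}$$

(a) The constant sequence $(P_1,\dots,P_k)$ is neighboring, and its risk ratios to $b$ stay bounded away from one. Thus $\mathrm{PFS}\to0$, and (12) forces $T/s^p\to\infty$.

(b) Substitute $\mathsf E_Q[N_j]/T\to\alpha_j$ in (12), and take the infimum over $x$, $y$ and $i$.

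(c) The bracket in (12) is at most $T\max\{c_bx^p,c_iy^p\}$. Take $x:y=c_b^{-1/p}:c_i^{-1/p}$, let $x+y\downarrow g_i$, and minimize over $i$. ∎

## Appendix B. Proofs for Section 5

**Proof of Proposition 1.** The function $\mathcal H$ is homogeneous of degree one, depends only on the coordinates in $\mathcal I$, and vanishes if any of them is zero. It therefore suffices to minimize $\sum_{j\in\mathcal I}\alpha_j$ subject to $\mathcal H(\boldsymbol\alpha)\ge K$, and then to normalize.

Put $z_j=(\alpha_jc_j)^{-1/(p-1)}$. By (6), the problem is to minimize $\sum_jz_j^{1-p}/c_j$ subject to $z_b+z_i\le g_i^q$ for all $i\in\mathcal I\setminus\{b\}$. Every constraint binds at an optimum. With $z=z_b$, it remains to minimize
$$\frac{z^{1-p}}{c_b}+\sum_{i\in\mathcal I\setminus\{b\}}\frac{(g_i^q-z)^{1-p}}{c_i}.$$
This function has a positive second derivative and diverges at both ends of $(0,\min_ig_i^q)$. Its first-order condition is the stated equation, and continuity follows from the implicit function theorem.

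If $\mathcal I=\{b,i\}$, the equation reads $c_bz_b^p=c_iz_i^p$, which gives $\alpha_j^*\propto c_j^{-1/p}$. Substituting in (6) yields $\overline{\mathcal H}$. ∎

**Proof of Theorem 4.** Fix a neighboring sequence and $0<\varepsilon<\min_{j\in\mathcal I}\alpha_j^*$. Apply Lemma 2 to the pilot sample. We have $\Lambda^{-1/2}=o(1/u)$ and $1/u\to0$, and $\boldsymbol\alpha^*$ is continuous in the parameters. Hence, for large $T$,
$$\hat{\mathcal I}=\mathcal I\quad\text{and}\quad\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|\le\varepsilon$$
outside an event of probability at most $k\exp(-T\Lambda^{1-p})$.

Given the pilot sample, the second stage has deterministic sample sizes. For each $T$, choose among the allocations within $\varepsilon$ of $\boldsymbol\alpha^*$ one that maximizes the conditional error probability. Every subsequence has a further subsequence along which these allocations converge, and (10) holds along it.

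The proof of Theorem 2 then gives local consistency. Under $(P_1,\dots,P_k)$, it also gives
$$\limsup_{T\to\infty}\frac{s^p}T\log\mathrm{PFS}\le-\min\{\mathcal H(\boldsymbol\alpha):\boldsymbol\alpha\in\Delta,\ \|\boldsymbol\alpha-\boldsymbol\alpha^*\|\le\varepsilon\}.$$
Letting $\varepsilon\downarrow0$ proves the upper bound.

We have also shown that $\mathsf E_Q[N_j]/T\to\alpha_j^*$ along every neighboring sequence. The matching lower bound thus follows from (12). The last claim follows from Proposition 1 and Theorem 3(c). ∎

## Appendix C. Technical Lemmas

**Lemma 1.** *(a) Along a neighboring sequence,*
$$\log\frac{\rho_\nu(L_i)}{\rho_\nu(L_j)}=\ell(a(Q_i),c(Q_i))-\ell(a(Q_j),c(Q_j))+O(1),$$
*and the remainder is $o(1)$ if $i,j\in\mathcal I$.*

*(b) Uniformly for bounded $x$ and $\log c$, we have $\ell(a+x/s,c)=\ell(a,1)+(s/\Lambda)(\log c-x)+o(1)$.*

*(c) Fix $\varepsilon>0$. Then $\ell(a',c')-\ell(a'',c'')\to\infty$ uniformly over $0<a'\le a''-\varepsilon$, $a''\le1/\varepsilon$ and $|\log c'|,|\log c''|\le u$.*

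*Proof.* Consider a law in $\mathcal F$ with parameters $(a',c')$. By (2), its four risk measures are asymptotic to
$$c'\nu^{-a'},\qquad\frac{c'\nu^{1-a'}}{a'-1},\qquad(c'\nu)^{1/a'},\qquad\frac{a'}{a'-1}(c'\nu)^{1/a'}.$$
These approximations are uniform on compact parameter sets, with $a'>1$ for the second and fourth. This proves (a). Part (b) is exact for (R1) and (R2), and follows by expanding $(\log c+as)/(a+x/s)$ for (R3) and (R4). Part (c) holds because $u=o(\Lambda)$. ∎

**Lemma 2.** *Suppose that $\Lambda^p=o(T)$ and that $(\hat a_i,\hat c_i)$ is computed from $n\ge T/(2ku)$ samples. Fix $\varepsilon>0$ and a neighboring sequence. For large $T$, with probability at least $1-\exp(-T\Lambda^{1-p})$,*
$$|\hat a_i-a_i|\le2\Lambda^{-1/2}\qquad\text{and}\qquad|\log(\hat c_i/c_i)|\le\varepsilon.$$

*Proof.* Apply Theorem 1(b) with limit $(a_i,c_i)$ and $d=\Lambda^{-1/2}$. Here $de^{\tau t_0}=\Lambda^{-1/4}$ and $p(a_i)\le p$. The first bound thus fails with probability at most $\exp(-C_1n\Lambda^{-p/2})$ for some $C_1>0$.

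By (2), $S_i(u)\sim c_ie^{-a_iu}\ge c_i\Lambda^{2-p}$. By the binomial Chernoff bound, the event $|\log(\hat S_i(u)/S_i(u))|>\varepsilon/2$ has probability at most $2\exp(-C_2n\Lambda^{2-p})$ for some $C_2>0$. Since $p>2$, both exponents are of larger order than $T\Lambda^{1-p}$.

Outside these two events, $u\Lambda^{-1/2}\to0$ gives
$$|\log\hat S_i(u)+\hat a_iu-\log c_i|\le\varepsilon/2+o(1).$$
The projection onto $[-u,u]$ is then inactive for large $T$. ∎

**Lemma 3.** *Let $P=P_j$ for some $j\in\mathcal I$, with parameters $(a,c,\eta)$. For all small $d\ne0$, there is a law $Q\in\mathcal F$, equivalent to $P$, with $a(Q)=a+d$. As $d\to0$, it satisfies*
$$c(Q)\to c\qquad\text{and}\qquad\mathrm{KL}(Q\|P)\sim cK|d|^p.$$

*Proof.* Let $\sigma$ be the sign of $d$, and define $t$ by $\omega(t)=|d|(a+\tau)/a$. Put
$$w(y)=\mathbf 1\{y>t\}\int_t^y\big(\sigma\omega(x)-\eta(x)-d\big)\,dx,\qquad D=\mathsf E_P[e^w]-1,$$
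and let $Q$ have density $e^w/(1+D)$ with respect to $P$.

*Membership in $\mathcal F$.* The logarithmic derivative of the Lebesgue density of $Q$ is $-(a+d)+\eta_Q$. Here $\eta_Q=\eta+d$ on $[y_0,t]$ and $\eta_Q=\sigma\omega$ beyond $t$. Choose $y_1\ge y_0$ such that $|\eta|\le\omega\tau/(a+\tau)$ beyond $y_1$.

On $[y_1,t]$, we have $|d|\le\omega a/(a+\tau)$, so $|\eta_Q|\le\omega$. On $[y_0,y_1]$, the function $\omega-|\eta|$ is bounded below by a positive constant, so the same bound holds for small $d$. Thus $Q\in\mathcal F$ and $a(Q)=a+d$.

*Divergence.* Since $\eta=o(\omega)$, as $d\to0$,
$$\frac{w(t+z)}d\to\frac{a+\tau}{a\tau}(1-e^{-\tau z})-z=\frac{\Psi'(z)-a\Psi(z)}a,\qquad\Big|\frac{w(t+z)}d\Big|\le C+z.$$
By (2) and dominated convergence, $D=O(|d|S(t))$ and
$$G:=\mathsf E_P[we^w-e^w+1]\sim\frac{d^2S(t)\,v}{2a^2}\sim cK|d|^p,$$
with $v$ as in the proof of Theorem 1. Since $D^2=o(G)$,
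$$\mathrm{KL}(Q\|P)=\frac{G+D}{1+D}-\log(1+D)=G(1+o(1))+O(D^2)\sim cK|d|^p.$$

*Tail constant.* Comparing the two densities as $y\to\infty$ gives
$$(a+d)\,c(Q)=\frac{ac}{1+D}\exp\Big\{td+\int_t^\infty(\sigma\omega-\eta)\,dx\Big\}.$$
The right side tends to $ac$ because $t=O(\log(1/|d|))$. ∎
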